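# TESTS ON WHETHER A DYNAMIC RANKING EVER CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the dynamic Bradley-Terry model, every score may move while the ranking stays fixed. We study how to test the hypothesis that one unknown ranking is correct at all times. Departures are measured by the excess prediction error of the best static ranking. For $n$ items, $N$ comparisons and Hölder smoothness $\beta\le 2$, we prove that the minimax separation rate is $N^{-\beta/(2\beta+1)}+\sqrt{n/N}$, up to logarithmic factors. Thus the cost of time variation and the cost of having many items add rather than multiply. The rate is attained in polynomial time by a test that does not know $\beta$ and whose level requires no smoothness. Any procedure that must locate a change, including a confidence band for ranks, needs a separation of order $(n/N)^{\beta/(2\beta+1)}$ up to a logarithm. So does any estimated ranking that is to improve on the best static one.

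**Key words and phrases:** Bradley-Terry model, Dynamic ranking, Isotonic regression, Minimax testing, Moment matching.

## 1. Introduction

Pairwise comparisons with timestamps arise in sports, online games and the evaluation of products and algorithms. A standard tool for such data is the Bradley-Terry (BT) model (Bradley and Terry, 1952) with time-varying scores. Nonparametric estimators of the scores have been analyzed by Bong et al. (2020), Karlé and Tyagi (2023) and Tian et al. (2024).

Lu et al. (in press) develop inference for this model. They test whether a score function is constant, as a way of choosing between a static and a dynamic analysis, and they construct confidence bands for ranks. In their basketball data, constancy is rejected for 29 of 30 teams. This suggests a different question: does the *ranking* change? If the log-scores are $u_i(1+t)$, the league grows more unequal over time, yet one table is correct throughout and no dynamic ranking predicts more winners. Tests of score constancy cannot answer the question. Neither can two-sample tests (Rastogi et al., 2022) or change-point methods (Li et al., 2022), which also respond to changes in winning probabilities. Confidence sets for ranks, indexed by time (Lu et al., in press) or by covariates (Avelar Menendez et al., 2026), can answer it by exhibiting a reversal. To our knowledge, it has not been asked how small a change of ranking is detectable, or whether exhibiting a reversal is an efficient way to detect one.

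We answer both questions up to logarithmic factors. The detection boundary is the sum of two terms: the error of estimating a single curve from all $N$ comparisons, and the error of estimating $n$ static scores. When $n$ and $N/n$ both grow polynomially in $N$, this is polynomially smaller than the error of estimating $n$ curves. Between the two rates, we can be confident that the ranking changes although no valid procedure can say where.

Two lines of work are closest. For two items, our problem is essentially that of testing the positivity of a regression function, which is nearly as hard as estimating it (Juditsky and Nemirovski, 2002; see also Blanchard et al., 2018). Our minimax lower bound uses their moment matching method. For many items and $m$ time cells, the null hypothesis says that an $n\times m$ matrix has monotone columns after an unknown permutation of its rows. Flammarion et al. (2019) and Pilliat et al. (2024) study the estimation of such matrices. In our notation their optimal root mean squared error is $(m/N)^{1/3}+(n/N)^{1/2}$, up to logarithms. We show that, in terms of prediction error, the structure can be tested at the faster rate $(m/N)^{1/2}+(n/N)^{1/2}$. As in Acharya et al. (2015), we fit the null model on part of the data and evaluate a weighted chi-square statistic on the rest. The main new ingredient is the construction of the weights.

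Section 2 formulates the problem. Section 3 presents the test and its guarantees, and Section 4 gives the lower bounds. Section 5 concludes. All proofs are in the supplementary material that follows it.

## 2. Dynamic BT Model

Item $i\in[n]=\{1,\dots,n\}$ has a continuous positive score $\pi_i(t)$, $t\in[0,1]$. At time $t$ it beats item $j$ with probability $\pi_i(t)/(\pi_i(t)+\pi_j(t))$. Write $\theta_i=\log\pi_i$. The difference between the two winning probabilities is
$$d_{ij}(t)=\tanh\{(\theta_i(t)-\theta_j(t))/2\}.$$
Only differences of log-scores matter, so we impose no normalization.

For $\beta\in(0,1]$, let $\|f\|_\beta$ be the sum of $\|f\|_\infty$ and the $\beta$-Hölder constant of $f$. For $\beta\in(1,2]$, let $\|f\|_\beta=\|f\|_\infty+\|f'\|_{\beta-1}$.

**Assumption (A)**

(A1). The number of comparisons is Poisson with mean $N\ge\max(n,3)$, where $n\ge2$. The comparisons are independent. Each involves a uniformly random ordered pair of distinct items at an independent, uniformly random time.

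(A2). For some $\beta\in(0,2]$ and $A>0$, $\theta$ belongs to $\Theta=\{\theta:\max_{i,j}\|\theta_i-\theta_j\|_\beta\le A\}$.

We assume (A1) throughout. The mean number of comparisons per pair, $M=N/\binom n2$, may be below one. The case $\beta=2$ corresponds to the bounded score ratios and bounded second derivatives used by Lu et al.

A ranking rule $r$ assigns a permutation $(r_1(t),\dots,r_n(t))$ to each time and predicts that the item with the smaller rank wins. Its error probability on a new comparison exceeds that of the true dynamic ranking by
$$\mathcal L(r,\theta)=\binom n2^{-1}\sum_{i\ne j}\int_0^1 (d_{ij}(t))_+\,\mathbb 1\{r_i(t)>r_j(t)\}\,dt .$$
Let $\Delta(\theta)$ be the minimum of $\mathcal L(r,\theta)$ over rules that do not depend on $t$. It is the expected fraction of correct predictions lost by insisting on a static ranking. It vanishes exactly when some labeling of the items gives $\theta_1(t)\le\dots\le\theta_n(t)$ for all $t$.

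We write
$$\ell=\log N,\qquad \rho_{n,N}=N^{-\beta/(2\beta+1)}+\sqrt{n/N}.$$
The letters $c$ and $C$ denote positive constants that depend at most on $(\beta,A)$ and may change between occurrences.

## 3. Test of the Variation of the Ranking

We consider the hypotheses
$$H_0:\Delta(\theta)=0;\qquad H_1:\Delta(\theta)\ge\rho .$$
Under $H_0$ the order is unknown, ties are allowed, and the scores are otherwise unrestricted.

### 3.1 Test Statistic

Define the Borda score $b_i(t)=(n-1)^{-1}\sum_{j=1}^n d_{ij}(t)\in[-1,1]$. At each time, these scores have the same order as the $\theta_i(t)$.

Split the comparisons at random into five subsamples. Fix an integer $m\le N$, divide $[0,1]$ into equal cells $J_1,\dots,J_m$, and set
$$\sigma^2=\frac{5nm}{N},\qquad \tau=\tau_m=\ell^2\sqrt{\frac{5(n+m)}N},\qquad\text{so that}\quad \ell^4\sigma^2(n+m)=nm\tau^2. \tag{3.1}$$
Consider the comparisons in subsample $u$ that fall in $J_k$ and list item $i$ first. Let $X^{(u)}_{ik}$ be $\sigma^2$ times the number of wins minus the number of losses of $i$ among them. By Poisson thinning, all the $X^{(u)}_{ik}$ are independent, with
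$$EX^{(u)}_{ik}=x_{ik}:=m\int_{J_k}b_i(t)\,dt,\qquad \operatorname{Var}X^{(u)}_{ik}=\sigma^2 .$$
A dyadic interval is a set of the form $\{(q-1)2^p+1,\dots,q2^p\}$. The statistic is computed in four steps.

1. **Order the items.** Relabel them so that $\sum_kX^{(1)}_{ik}$ is nondecreasing in $i$, breaking ties by the original labels. Let $\hat r$ be the static ranking that prefers larger labels. It does not depend on $m$.

2. **Fit each cell.** Let $f_{1k}\le\dots\le f_{nk}$ be the least squares isotonic fit to $(X^{(2)}_{ik})_{i\in[n]}$. Truncate $f_{ik}$ to $[-1,1]$ and round it down to a multiple of $\tau$. Call the result $\mu_{ik}$, and set
$$w_{ik}=\frac1n\sum_{j=1}^n\frac1{\tau+|\mu_{ik}-\mu_{jk}|}\le\frac1\tau .$$
Each level set of $i\mapsto\mu_{ik}$ is an interval $I=\{i_0,\dots,i_1\}$. Partition it into the maximal dyadic intervals $B\subset I$ that satisfy
$$|B|\le\min(i-i_0+1,\;i_1-i+1)\quad\text{for all }i\in B. \tag{3.2}$$
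These are the *blocks* of cell $k$. Write $w_{Bk}$ for the common value of $w_{ik}$ on a block.

3. **Choose slacks.** For a dyadic interval $B$, let $\mathcal K_B$ be the set of cells in which it is a block. If $|B|<\sigma^2$, put $s_{Bk}=0$ for all $k\in\mathcal K_B$. Otherwise let $V_{Bk}=(X^{(3)}_{ik}-\mu_{ik})_{i\in B}$, and choose nonnegative $(s_{Bk})_{k\in\mathcal K_B}$ to minimize, within an additive error $\tau$,
$$F_B(s)=|B|\sum_{k\in\mathcal K_B}s_k+\Big\|\sum_{k\in\mathcal K_B}\frac{V_{Bk}V_{Bk}^\top}{w_{Bk}^{-1}+s_k}\Big\|_{\rm op}.$$
If $i$ lies in block $B$ of cell $k$, put $s_{ik}=s_{Bk}$ and $\omega_{ik}=(w_{ik}^{-1}+s_{ik})^{-1}$.

4. **Evaluate the fit.** Set
$$T_m=\frac1{nm}\sum_{i,k}\Big\{s_{ik}+\omega_{ik}\big(X^{(4)}_{ik}-\mu_{ik}\big)\big(X^{(5)}_{ik}-\mu_{ik}\big)\Big\}.$$

Step 3 is a semidefinite program, so $T_m$ is computable in time polynomial in $N$. Given the first three subsamples, $T_m$ has mean
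$$\Phi_m=\frac1{nm}\sum_{i,k}\big(s_{ik}+\omega_{ik}e_{ik}^2\big),\qquad e_{ik}=x_{ik}-\mu_{ik}.$$

**Remark 1.** A fitting error can reverse many pairs only where many items are close together. The weight $w_{ik}$ measures this crowding. However many levels the isotonic fit uses, their weights sum to $O(\ell/\tau)$, and this removes the cube root that appears in isotonic estimation. The slacks deal with the errors in $\hat r$, which are small on average but may be large in a few cells. Step 3 finds those cells by pooling across time. Spectral pooling is also used, for estimating permutations, by Liu and Moitra (2020) and Pilliat et al. (2024).

### 3.2 Level and Power

We first show that $\Phi_m$ bounds the loss of $\hat r$ and is well estimated by $T_m$. Neither statement requires $H_0$.

**Proposition 1.** *Under (A2), for every realization of the data,*
$$\mathcal L(\hat r,\theta)\le C(\tau_m+\Phi_m+m^{-\beta}).$$

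**Lemma 1.** *For every $\theta$, we have $P\{|T_m-\Phi_m|>(\tau_m+\Phi_m)/2\}\le2\ell^{-4}$.*

The central step is that $\Phi_m$ is small throughout the null hypothesis.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\theta$ satisfying $H_0$ and every $m\le N$,*
$$P(\Phi_m>C\ell\tau_m)\le CN^{-2}.$$

We reject $H_0$ if $T_m>C_0\ell\tau_m$ for some power of two $m\le N$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.** *For every $\theta$ satisfying $H_0$, the test rejects with probability at most $C\ell^{-3}$, where $C$ is absolute. Moreover, there is $C_1=C_1(\beta,A)$ such that, for every $\theta\in\Theta$,*
$$P\big\{H_0\text{ is accepted and }\mathcal L(\hat r,\theta)\ge C_1\ell^3\rho_{n,N}\big\}\le2\ell^{-4}.$$
*In particular, the power is at least $1-2\ell^{-4}$ whenever $\theta\in\Theta$ and $\Delta(\theta)\ge C_1\ell^3\rho_{n,N}$.*

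**Remark 2.** The test uses neither $\beta$ nor $A$. Acceptance is also informative, because it certifies that the particular ranking $\hat r$ predicts almost as well as the true dynamic ranking.

**Remark 3.** The proof of the level uses only that the Borda scores keep a common order. It therefore applies beyond the BT model, for example to winning probabilities that are strongly stochastically transitive with respect to a fixed order.

## 4. Limits of Inference on Ranking Changes

### 4.1 Minimax Lower Bound

Both terms of $\rho_{n,N}$ are necessary, even if the scores are known to be smooth under $H_0$.

**Theorem 3.** *There is $c_1=c_1(\beta,A)>0$ such that, as $N\to\infty$ and uniformly over $2\le n\le N$,*
$$\inf_\varphi\Big\{\sup_{\theta\in\Theta:\,\Delta(\theta)=0}P_\theta(\varphi=1)+\sup_{\theta\in\Theta:\,\Delta(\theta)\ge c_1\rho_{n,N}/\ell^2}P_\theta(\varphi=0)\Big\}\to1,$$
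*where the infimum is over all tests.*

By Theorems 2 and 3, the minimax separation lies between $c_1\ell^{-2}\rho_{n,N}$ and $C_1\ell^3\rho_{n,N}$.

**Remark 4.** There is a transition at $n=N^{1/(2\beta+1)}$. Below it, testing the ranking of $n$ items is, up to logarithms, no harder than testing that of two items which receive all $N$ comparisons. Above it, smoothness no longer affects the rate, and the lower bound is proved with log-scores that are linear in time.

### 4.2 Comparison with Confidence Bands of Rank

A *localizing procedure* either abstains, or reports a pair $(i,t)$ and asserts that $\theta_i(t)>\min_j\theta_j(t)$. It has level $\alpha$ if the probability of a false assertion is at most $\alpha$ for every $\theta\in\Theta$.

This assertion is very weak: it says only that some named item is not last at some named time. Any method that exhibits a reversal of two items makes such an assertion. The same is true of a confidence band that covers all tied ranks, as in Lu et al., once one of its upper limits is below $n$. If no upper limit is below $n$, then no item has disjoint rank intervals at two times.

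**Theorem 4.** *Suppose $N/n\to\infty$. There is $c_2=c_2(\beta,A)>0$ such that the following hold for*
$$\Theta_1=\big\{\theta\in\Theta:\Delta(\theta)\ge c_2\ell^{-1}(n/N)^{\beta/(2\beta+1)}\big\}.$$

*(i) For every localizing procedure of level $\alpha$, there is $\theta\in\Theta_1$ under which it abstains with probability at least $1-3\alpha-o(1)$.*

*(ii) For every estimated dynamic ranking $\tilde r$, there is $\theta\in\Theta_1$ with $E_\theta\mathcal L(\tilde r,\theta)\ge(1-o(1))\Delta(\theta)$.*

**Remark 5.** Up to logarithms, our test improves on every localizing procedure by the factor
$$\min\{n^{\beta/(2\beta+1)},\,(N/n)^{1/(4\beta+2)}\}.$$
For example, take $\beta=2$ and $M\asymp n$, the scaling in Remark 2 of Lu et al. for a complete graph. The test detects a loss of order $n^{-1}$, whereas bands need order $n^{-4/5}$. In between, the data can show that a dynamic ranking would predict better while being insufficient to construct one that does.

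## 5. Conclusion

We have determined, up to logarithms, how much a ranking must change for the change to be detectable in the dynamic BT model. The optimal rate is attainable adaptively and in polynomial time. It is polynomially faster than the rate at which changes can be located or used for prediction, provided $n$ and $N/n$ both grow polynomially.

Three limitations remain. The upper and lower bounds differ by a factor of order $\log^5N$. The pairs are sampled uniformly, so repeated comparisons on a fixed sparse graph are not covered. Finally, the threshold is chosen for its rate and is conservative. We have not calibrated it for small leagues or studied it numerically.

## Supplementary Materials

### S1. Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Fix a cell and drop its index. For $i<j$, put $\gamma_{ij}=\gamma_{ji}=\mu_j-\mu_i\ge0$, so that $x_i-x_j=e_i-e_j-\gamma_{ij}$. Apply $|e_i|\le v/2+e_i^2/(2v)$ with $v=\tau+\gamma_{ij}+s_i$, and likewise for $j$. This gives
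$$(x_i-x_j)_+\le\tau+\frac{s_i+s_j}2+\frac{e_i^2}{2(\tau+\gamma_{ij}+s_i)}+\frac{e_j^2}{2(\tau+\gamma_{ij}+s_j)} .$$
The average of $(\tau+\gamma_{ij})^{-1}$ over $j\ne i$ is at most $w_i$, since the omitted term $1/\tau$ is the largest. The function $y\mapsto y/(1+s_iy)$ is increasing and concave. By Jensen's inequality, the average of $(\tau+\gamma_{ij}+s_i)^{-1}$ over $j\neq i$ is at most $\omega_i$. Averaging over pairs and cells yields
$$\binom n2^{-1}\sum_{i<j}\frac1m\sum_k(x_{ik}-x_{jk})_+\le\tau+\Phi_m. \tag{S1}$$

Next let $h$ be a function with cell averages $h_1,\dots,h_m$. Let $\tilde h$ interpolate these values linearly between the cell midpoints and be constant on the two outer half-cells. Then $\tilde h=\sum_kh_k\chi_k$ with $\chi_k\ge0$ and $\int\chi_k=1/m$. Hence $\int\tilde h_+\le m^{-1}\sum_k(h_k)_+$.

Also $\int|h-\tilde h|\le C\|h\|_\beta m^{-\beta}$. For $\beta\le1$, this bound holds pointwise. For $\beta>1$, it holds pointwise between the outer midpoints by Taylor's theorem, because the construction reproduces affine functions there. The outer half-cells contribute at most $C\|h'\|_\infty m^{-2}$. Since (A2) implies $\|b_i-b_j\|_\beta\le C$, we obtain
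$$\int_0^1(b_i-b_j)_+\le\frac1m\sum_k(x_{ik}-x_{jk})_++Cm^{-\beta}. \tag{S2}$$

Finally, when $\theta_i\ge\theta_j$, the mean value theorem gives
$$b_i-b_j\ge\cosh^{-2}(A/2)\,\frac{\theta_i-\theta_j}2\ge\cosh^{-2}(A/2)\,d_{ij}.$$
Thus $(d_{ij})_+\le\cosh^2(A/2)(b_i-b_j)_+$. Combining this with (S1) and (S2) proves the claim. ∎

*Proof of Lemma 1.* Condition on the first three subsamples. By independence, $\omega_{ik}\le1/\tau$ and (3.1),
$$\operatorname{Var}T_m=\frac1{(nm)^2}\sum_{i,k}\omega_{ik}^2(\sigma^4+2\sigma^2e_{ik}^2)\le\frac{\sigma^4}{nm\tau^2}+\frac{2\sigma^2\Phi_m}{nm\tau}\le\frac{\tau^2/4+\tau\Phi_m}{\ell^4}.$$
This is at most $(\tau+\Phi_m)^2/(2\ell^4)$. Apply Chebyshev's inequality. ∎

### S2. Proofs of Theorems 1 and 2

All constants in the proof of Theorem 1 are absolute. Write $\xi^{(u)}=X^{(u)}-x$. We use three auxiliary facts.

First, consider a centered compound Poisson sum with marks $\pm1$ and mean count $\lambda$. Its log moment generating function at $y$ is at most $\lambda(\exp|y|-1-|y|)$. Bernstein's inequality shows that the average $\bar\xi$ of $q$ given entries of $\xi^{(u)}$ satisfies, with probability at least $1-2N^{-5}$,
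$$|\bar\xi|\le\sqrt{10\sigma^2\ell/q}+\tfrac53\sigma^2\ell/q,\qquad\text{and hence}\qquad\min(2,|\bar\xi|)\le5\sqrt{\sigma^2\ell/q}. \tag{S3}$$

Second, let $Y_k$ be independent positive semidefinite $q\times q$ matrices with $\|Y_k\|_{\rm op}\le L$ and $\|\sum_kEY_k\|_{\rm op}\le v$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $P(\|\sum_kY_k\|_{\rm op}\ge y)\le q(\mathrm{e}v/y)^{y/L}$ for $y\ge v$. In particular,
$$P\Big(\Big\|\sum_kY_k\Big\|_{\rm op}\ge8v+4L\ell\Big)\le qN^{-4}. \tag{S4}$$

Third, vectors with a common order have a large leading singular value. Facts of this kind underlie the spectral methods cited in Remark 1.

**Lemma S1.** *If $v_1,v_2,\ldots\in\mathbb R^q$ are all nonincreasing after one permutation of the coordinates, then*
$$\sum_k\|v_k\|^2\le2(1+\log_2q)\Big\|\sum_kv_kv_k^\top\Big\|_{\rm op}.$$

*Proof.* Apply the permutation. For $2^p\le q$, let $u_p$ be $2^{-p/2}$ times the indicator of the first $2^p$ coordinates. For nonincreasing $v$,
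$$\sum_i(v(i))_+^2\le\sum_p2^p(v(2^p))_+^2\le\sum_p\langle v,u_p\rangle^2.$$
The negative part is bounded in the same way using the last $2^p$ coordinates. Sum over $k$, and note that $\sum_k\langle v_k,u\rangle^2\le\|\sum_kv_kv_k^\top\|_{\rm op}$ for every unit vector $u$. ∎

*Proof of Theorem 1.* Under $H_0$, the rows of $x$ are totally ordered coordinatewise. We use the labels of Step 1, which need not follow this order. Each subsample is analyzed conditionally on the preceding ones.

**Part 1: the ordering error.** Define
$$g_{ik}=\max_{j\le i}x_{jk}-\min_{j\ge i}x_{jk}\ge0 .$$
Since the rows are totally ordered, for each $i$ there are $j'\le i\le j''$ such that $g_{ik}=x_{j'k}-x_{j''k}$ for all $k$ simultaneously. By Step 1, the mean of row $j'$ of $X^{(1)}$ is at most that of row $j''$. Thus $m^{-1}\sum_kg_{ik}$ is at most twice the largest absolute row mean of $\xi^{(1)}$. It is also at most 2. Applying (S3) to the $n$ rows, we have with probability at least $1-2N^{-4}$ that
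$$\sum_{i,k}g_{ik}\le10nm\sqrt{5n\ell/N}\le10nm\tau\ell^{-3/2}. \tag{S5}$$

**Part 2: the fitting error on a block.** With probability at least $1-2N^{-2}$, (S3) holds for $\xi^{(2)}$ on every interval of items in every cell. Work on this event. Fix a cell, drop its index, and let $I=\{i_0,\dots,i_1\}$ be a level set. Put $g_I=\sum_{j\in I}g_j$.

The partial sums of the isotonic fit $f$ are at most those of $X^{(2)}$. Equality holds at $0$, at $n$, and wherever $f$ jumps, and so it holds at $i_0-1$ and $i_1$. Consequently, for $i\in I$,
$$\operatorname*{ave}_{i_0\le j\le i}X^{(2)}_j\ge f_{i_0},\qquad\operatorname*{ave}_{i\le j\le i_1}X^{(2)}_j\le f_{i_1}.$$
Let $B$ be the block containing $i$. By (3.2), both averages have at least $|B|$ terms. Averages of $x$ lie in $[-1,1]$, and truncation to $[-1,1]$ is monotone and 1-Lipschitz. The second bound in (S3) therefore gives
$$\operatorname*{ave}_{i_0\le j\le i}x_j\ge\mu_i-5\sqrt{\sigma^2\ell/|B|},\qquad\operatorname*{ave}_{i\le j\le i_1}x_j\le\mu_i+\tau+5\sqrt{\sigma^2\ell/|B|}.$$
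By the definition of $g$, we have $x_i\ge x_j-g_j$ for $j\le i$, and $x_i\le x_j+g_j$ for $j\ge i$. Averaging over $j$ gives
$$|e_i|\le\tau+5\sqrt{\sigma^2\ell/|B|}+g_I/|B|,\qquad i\in B\subset I. \tag{S6}$$

**Part 3: the total weight.** The dyadic parent of a block of size $2^p$ violates (3.2). The block therefore lies among the first or the last $2^{p+2}$ elements of $I$. Thus $I$ contains at most eight blocks of each size, and at most $C\ell$ blocks in all.

Within a cell, the levels $\mu_I$ are at most $n$ distinct multiples of $\tau$. For each $j$, it follows that
$$\sum_I\frac1{\tau+|\mu_I-\mu_j|}\le\frac2\tau\sum_{q=1}^n\frac1q\le\frac{C\ell}\tau .$$
Averaging over $j$ bounds the sum of the weights of the level sets. Summing over blocks and cells then gives
$$\sum_B\sum_{k\in\mathcal K_B}w_{Bk}\le Cm\ell^2/\tau. \tag{S7}$$

**Part 4: the noise in Step 3.** Call a dyadic interval $B\subset[n]$ *large* if $|B|\ge\sigma^2$. There are at most $2n\min(1,\sigma^{-2})$ large intervals, and their sizes sum to at most $Cn\ell$. Put
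$$\xi_{Bk}=(\xi^{(3)}_{ik})_{i\in B},\qquad Z_B=\Big\|\sum_{k\in\mathcal K_B}w_{Bk}\xi_{Bk}\xi_{Bk}^\top\Big\|_{\rm op}.$$
The following three bounds hold for all indices simultaneously, outside an event of probability $CN^{-2}$.

- By (S3) with $q=1$, we have $(\xi^{(3)}_{ik})^2\le H:=C(\sigma^2\ell+\sigma^4\ell^2)$.
- By (S4) for the scalars $(\xi^{(3)}_{ik})^2\mathbb 1\{(\xi^{(3)}_{ik})^2\le H\}$, $i\in B$, we have $\|\xi_{Bk}\|^2\le H_B:=8|B|\sigma^2+4H\ell$.
- By (S4) for the matrices $w_{Bk}\xi_{Bk}\xi_{Bk}^\top\mathbb 1\{\|\xi_{Bk}\|^2\le H_B\}$, $k\in\mathcal K_B$, we have $Z_B\le8\sigma^2\sum_{k\in\mathcal K_B}w_{Bk}+4\ell H_B/\tau$.

The count of large intervals gives $\sum_{B\text{ large}}H_B\le Cn\sigma^2\ell^3$. Together with (S7) and (3.1), this yields
$$\sum_{B\text{ large}}Z_B\le C\sigma^2(m\ell^2+n\ell^4)/\tau\le Cnm\tau. \tag{S8}$$

**Part 5: comparison with ideal slacks.** Let $e_{Bk}=(e_{ik})_{i\in B}$, and define
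$$G_B(s)=\sum_{k\in\mathcal K_B}\Big\{|B|s_k+\frac{\|e_{Bk}\|^2}{w_{Bk}^{-1}+s_k}\Big\}.$$
Writing $s_B$ for the slacks chosen in Step 3, we have $nm\Phi_m=\sum_BG_B(s_B)$.

If $B$ is not large, then $s_B=0$. Since $|e_{ik}|\le2+\tau$, each term of $G_B(0)$ is at most $8\sigma^2w_{Bk}+2|B|\tau$. By (S7) and (3.1), these blocks contribute at most $Cnm\tau$ in total.

Now let $B$ be large. For $k\in\mathcal K_B$, the fit $\mu_{ik}$ is constant on $B$. Hence the vectors $e_{Bk}$, $k\in\mathcal K_B$, are all monotone in the true order of the items, as are their positive multiples. Since $V_{Bk}=e_{Bk}+\xi_{Bk}$, we have
$$ee^\top\preceq2VV^\top+2\xi\xi^\top,\qquad VV^\top\preceq2ee^\top+2\xi\xi^\top .$$
Apply Lemma S1 and the first of these inequalities, then the choice of $s_B$, and then the second inequality. For any nonnegative $s^\circ_B$, we obtain
$$G_B(s_B)\le C\ell\{F_B(s_B)+Z_B\}\le C\ell\{F_B(s_B^\circ)+\tau+Z_B\}\le C\ell\{G_B(s_B^\circ)+\tau+Z_B\}. \tag{S9}$$

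Take $s^\circ_{Bk}=g_I/|B|$, where $I$ is the level set of cell $k$ that contains $B$. By (S6), the corresponding term of $G_B(s_B^\circ)$ is at most
$$4g_I+3|B|\tau+75\sigma^2\ell w_{Bk}.$$
Each level set contains at most $C\ell$ blocks. Hence (S5), (S7) and (3.1) give
$$\sum_{B\text{ large}}G_B(s_B^\circ)\le C\ell\sum_{i,k}g_{ik}+3nm\tau+C\sigma^2m\ell^3/\tau\le Cnm\tau .$$
Sum (S9) over the at most $2n$ large intervals and use (S8). This gives $nm\Phi_m\le C\ell nm\tau$. ∎

*Proof of Theorem 2.* Under $H_0$, Lemma 1 and Theorem 1 give $T_m\le(3\Phi_m+\tau_m)/2\le C_0\ell\tau_m$ outside an event of probability $C\ell^{-4}$. A union bound over at most $1+\log_2N$ values of $m$ proves the first claim.

For the second, let $m$ be the largest power of two not exceeding $N^{1/(2\beta+1)}$. By Lemma 1, $\tau_m+\Phi_m\le2(T_m+\tau_m)$ with probability at least $1-2\ell^{-4}$. On this event, acceptance and Proposition 1 imply
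$$\mathcal L(\hat r,\theta)\le C(\ell\tau_m+m^{-\beta})<C_1\ell^3\rho_{n,N}$$
for a suitable $C_1$. The power statement follows because $\Delta(\theta)\le\mathcal L(\hat r,\theta)$. ∎

### S3. Proof of Theorem 3

We use the classical representation of a BT comparison as a race (see, for example, Caron and Doucet, 2012). The two items draw independent exponential variables with rates $\pi_i(t)$ and $\pi_j(t)$, and the smaller draw wins. We reveal these draws together with the schedule of pairs and times. A lower bound for this more informative experiment also holds for the original one. Given the schedule, the draws are independent, and each depends on only one item's score.

We will also use the following consequence of the definition of $\Delta$:
$$\Delta(\theta)\ge\binom n2^{-1}\sum_{i<j}\min\Big\{\int(d_{ij})_+,\int(d_{ji})_+\Big\}. \tag{S10}$$

The next lemma is a version of the prior construction of Juditsky and Nemirovski (2002); see also Blanchard et al. (2018). We include a short proof.

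**Lemma S2.** *Let $K\ge1$ and $\delta=1/(4K^2)$. There are probability measures $\nu_0$ on $[0,1]$ and $\nu_1$ on $[0,1]\cup\{-\delta\}$ that have the same first $K$ moments and satisfy $\nu_1\{-\delta\}\ge3/4$.*

*Proof.* Let $y_p=\{1+\cos(p\pi/K)\}/2$ for $0\le p\le K$. Lagrange interpolation gives coefficients $\lambda_p$, alternating in sign and summing to one, such that $P(-\delta)=\sum_p\lambda_pP(y_p)$ for all polynomials of degree at most $K$. Take $P(y)=\mathsf T_K(1-2y)$, where $\mathsf T_K$ is the Chebyshev polynomial. Then
$$\sum_p|\lambda_p|=\mathsf T_K(1+2\delta)\le\cosh(2K\sqrt\delta)=\cosh1 .$$
Hence $W:=\sum_p(\lambda_p)_+\le(1+\cosh1)/2<4/3$. Let $\nu_0$ put mass $(\lambda_p)_+/W$ at $y_p$. Let $\nu_1$ put mass $(-\lambda_p)_+/W$ at $y_p$ and mass $1/W$ at $-\delta$. ∎

**Lemma S3.** *Consider $q$ independent exponential variables with log-rates $c_l+za_l$, where $c_l\in\mathbb R$ and $|a_l|\le a\le1/6$. The mixtures obtained from $z\sim\nu_0$ and $z\sim\nu_1$ are within total variation distance $4^{-K}\exp(16qa^2)/3$. If $q$ is random and at most twice a Poisson variable with mean $Q$, where $Qa^2\le1/64$, then the expectation of this bound is at most $4^{-K}$.*

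*Proof.* The joint density $p_z$ is an entire function of $z$. For complex $z$ with $|z|=4$,
$$\int|p_z|=\prod_{l=1}^q\frac1{\cos(a_l\operatorname{Im}z)}\le\exp(16qa^2),$$
because $1/\cos y\le\exp(y^2)$ for $|y|\le1$. Write $p_z=\sum_{j\ge0}h_jz^j$. Cauchy's formula and Fubini's theorem give $\int|h_j|\le4^{-j}\exp(16qa^2)$. The terms with $j\le K$ cancel in the difference of the mixtures, and both priors are supported in $[-1,1]$. The distance is therefore at most $\sum_{j>K}\int|h_j|$, which proves the first claim. For the second,
$$E\exp(16qa^2)\le\exp[Q\{\exp(32a^2)-1\}]\le\exp(64Qa^2)<3.\qquad∎$$

*Proof of Theorem 3.* Let $K=\lceil\log_2N\rceil$, so that $4^{-K}\le N^{-2}$ and $\delta\asymp\ell^{-2}$. Let $S=\{1,\dots,\lfloor n/2\rfloor\}$, and set $\theta_j\equiv0$ for $j\notin S$. At least half of all pairs have exactly one member in $S$. Fix a nonzero smooth function $\psi$ with support in $(0,1)$ and values in $[0,1]$. In both cases below, taking $c$ small enough ensures that $\theta\in\Theta$ and that Lemma S3 applies.

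**Case 1: $n\le N^{1/(2\beta+1)}$.** Put $m=\lceil N^{1/(2\beta+1)}\rceil$ and $a=cm^{-\beta}\asymp\rho_{n,N}$. For all $i\in S$, set
$$\theta_i(t)=a\sum_{k=1}^{2m}z_k\psi(2mt-k+1).$$
Here $z_k=1$ for $k>m$, while $z_1,\dots,z_m$ are drawn independently from $\nu_0$ or from $\nu_1$.

Under $\nu_0$ this common function is nonnegative, so $H_0$ holds. Under $\nu_1$, Hoeffding's inequality shows that at least $m/2$ of the $z_k$ equal $-\delta$, with probability at least $1-\exp(-m/8)$. On that event, (S10) gives $\Delta(\theta)\ge c'a\delta$.

Each $z_k$ affects its own set of draws, whose size is at most twice a Poisson variable with mean $Q=N/(2m)$. We have $Qa^2\le c^2/2$. Given the schedule, both mixtures are products over $k$. By Lemma S3, their total variation distance is at most $mN^{-2}$.

**Case 2: $n>N^{1/(2\beta+1)}$.** Put $a=c\sqrt{n/N}\asymp\rho_{n,N}$. For $i\in S$, set
$$\theta_i(t)=a(z_i+2\delta t),$$
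where the $z_i$ are drawn independently from $\nu_0$ or from $\nu_1$.

Under $\nu_0$ these lines are parallel and nonnegative, so $H_0$ holds. Under $\nu_1$, with probability at least $1-\exp(-|S|/8)$, at least half of them equal $a\delta(2t-1)$. Each such item overtakes every item outside $S$ at time $1/2$, so (S10) again gives $\Delta(\theta)\ge c'a\delta$.

The variable $z_i$ affects only the draws of item $i$. Their number is Poisson with mean $Q=2N/n$, and $Qa^2=2c^2$. Given the schedule, the mixtures are products over items. By Lemma S3, their total variation distance is at most $nN^{-2}$.

In each case, the first prior is supported on $H_0$. The second satisfies $\Delta(\theta)\ge c_1\rho_{n,N}/\ell^2$ with probability $1-o(1)$, and the two mixtures are at distance $o(1)$, uniformly in $n$. The sum of the two worst-case error probabilities of any test is therefore at least $1-o(1)$. A constant test attains the value 1. ∎

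### S4. Proof of Theorem 4

We again reveal the exponential draws. Put $m=\lceil(N/n)^{1/(2\beta+1)}\rceil$ and $a=cm^{-\beta}/\ell$, with $c\le1/6$ small enough. Consider the prior
$$\theta_i(t)=a\sum_{k=1}^mz_{ik}\psi(mt-k+1),$$
where the $z_{ik}$ are independent and uniform on $\{0,1\}$. It is supported on $\Theta$.

For a given pair of items, each of the patterns $(z_{ik},z_{jk})=(1,0)$ and $(0,1)$ occurs in at least $m/8$ cells with probability $1-o(1)$, since $m\to\infty$. By Markov's inequality, at least half of the pairs have this property with probability $1-o(1)$. By (S10), the prior probability of $\Theta_1$ tends to one if $c_2$ is small enough.

Let $\Lambda_{ik}$ be the likelihood ratio of $z_{ik}=1$ against $z_{ik}=0$. It involves a Poisson number of draws with mean $Q=2N/(nm)$, and $Qa^2\le2c^2/\ell^2$. Under $z_{ik}=1$, these draws have log-rates $u_l\in[0,a]$. Write $E_0$ and $E_1$ for expectation given $z_{ik}=0$ and $z_{ik}=1$. For $0\le p\le6\ell$ we have $pa\le1$, and so
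$$E_0\Lambda_{ik}^p=E\prod_l\frac{\exp(pu_l)}{1+p\{\exp(u_l)-1\}}\le E\prod_l\exp(p^2a^2/2)\le\exp(Qp^2a^2). \tag{S11}$$

*(i)* Since $E_1\Lambda_{ik}^p=E_0\Lambda_{ik}^{p+1}$, Markov's inequality with $p=5\ell$ gives $P(\Lambda_{ik}>2)\le CN^{-3}$ under the prior mixture. As $nm\le2N$, all the $\Lambda_{ik}$ are at most 2 with probability $1-o(1)$.

On that event, every $z_{ik}$ equals zero with posterior probability $1/(1+\Lambda_{ik})\ge1/3$. If $z_{ik}=0$, then $\theta_i(t)=0=\min_j\theta_j(t)$ throughout cell $k$. Whichever assertion the procedure makes is therefore false with posterior probability at least $1/3$. It follows that
$$\alpha\ge\tfrac13\{P(\text{an assertion is made})-o(1)\}.$$
Conditioning the prior on $\Theta_1$ proves (i).

*(ii)* Fix a pair $\{i,j\}$ and a time $t$ in cell $k$. Then $d_{ij}(t)$ equals $\pm\tanh\{a\psi(mt-k+1)/2\}$ with probability $1/4$ each, and is zero otherwise. Every fixed ranking thus has prior mean loss
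$$\mathcal L_0=\frac14\int_0^1\tanh\{a\psi(u)/2\}\,du\asymp a,$$
and so $E\Delta(\theta)\le\mathcal L_0$.

By (S11) with $p=2$, the laws of the data given $(z_{ik},z_{jk})=(1,0)$ and given $(0,1)$ are within total variation distance $(E_0\Lambda_{ik}^2-1)^{1/2}\le C/\ell$. The probabilities that $\tilde r(t)$ misorders the pair in these two cases therefore sum to at least $1-C/\ell$. Averaging over pairs and times gives $E\mathcal L(\tilde r,\theta)\ge(1-C/\ell)\mathcal L_0$.

The loss is at most $a$, and $\Theta_1$ has prior probability $1-o(1)$. Hence
$$E[\mathcal L(\tilde r,\theta)\mathbb 1_{\Theta_1}]\ge(1-o(1))\mathcal L_0\ge(1-o(1))E[\Delta(\theta)\mathbb 1_{\Theta_1}].$$
Some $\theta\in\Theta_1$ must then satisfy (ii). ∎

## References

Acharya, J., C. Daskalakis, and G. Kamath (2015). Optimal testing for properties of distributions. In *Advances in Neural Information Processing Systems 28*.

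Avelar Menendez, A. R., Y. Liu, and X. Dai (2026). Prompt-dependent ranking of large language models with uncertainty quantification. arXiv:2603.03336.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics 12*. arXiv:1702.03760.

Bong, H., W. Li, S. Shrotriya, and A. Rinaldo (2020). Nonparametric estimation in the dynamic Bradley-Terry model. In *International Conference on Artificial Intelligence and Statistics*, pp. 3317–3326.

Bradley, R. A. and M. E. Terry (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika 39*, 324–345.

Caron, F. and A. Doucet (2012). Efficient Bayesian inference for generalized Bradley-Terry models. *Journal of Computational and Graphical Statistics 21*, 174–196.

Flammarion, N., C. Mao, and P. Rigollet (2019). Optimal rates of statistical seriation. *Bernoulli 25*, 623–653.

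Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics 30*, 498–527.

Karlé, E. and H. Tyagi (2023). Dynamic ranking with the BTL model: A nearest neighbor based rank centrality method. *Journal of Machine Learning Research 24*(269), 1–57.

Li, W., D. Wang, and A. Rinaldo (2022). Detecting abrupt changes in sequential pairwise comparison data. arXiv:2205.12431.

Liu, A. and A. Moitra (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. In *Conference on Learning Theory*.

Lu, N., J. Shi, X.-Y. Tian, and K. Song (in press). Tests on dynamic ranking. *Statistica Sinica*. doi:10.5705/ss.202024.0153.

Pilliat, E., A. Carpentier, and N. Verzelen (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2310.01133.

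Rastogi, C., S. Balakrishnan, N. B. Shah, and A. Singh (2022). Two-sample testing on ranked preference data and the role of modeling assumptions. *Journal of Machine Learning Research 23*. arXiv:2006.11909.

Tian, X., J. Shi, X. Shen, and K. Song (2024). A spectral approach for the dynamic Bradley-Terry model. *Stat 13*(3), e722.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.
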